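# Convergence of Entropic Smoothing and of the Pólya Algorithm for Semialgebraic Robust Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether smoothing selects a single solution of a robust program that has many. Let the feasible set and the uncertainty set be compact and semialgebraic, the latter being the closure of its interior, and let the objective be a polynomial. We show that the minimizer sets of the entropic smoothing converge. For convex programs in which distinct decisions have distinct cost profiles, the limit is one robust solution. We also show that the Pólya algorithm converges, in every dimension, for polynomial approximation of continuous semialgebraic functions on such uncertainty sets. Both results follow from the main theorem: Laplace integrals with bounded semialgebraic data, as functions of any number of parameters, are definable in an o-minimal structure.

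**Keywords** Robust optimization · optimal solution set · entropic smoothing · Pólya algorithm · Laplace integrals · o-minimality

**AMS Classification** 90C25, 90C34, 41A50, 03C64.

## 1 Introduction

A robust program $\min_{x\in F}\max_{u\in\mathcal U}f(x,u)$ often has many solutions. Jeyakumar, Lee and Li [1] described its solution set in terms of one given solution and an associated worst-case scenario. Their stated motivation was the behaviour of solution methods when the solution is not unique. The first question about this behaviour is whether a method converges at all.

Two classical methods replace the maximum over $\mathcal U$ by an integral and let $p\to\infty$. Entropic smoothing uses $p^{-1}\log\int_{\mathcal U}e^{pf}du$, and the Pólya algorithm [2] uses the $L^p$ norm. Cluster points of the minimizers are robust solutions, but there may be several. Descloux [3] proved that the Pólya algorithm converges on finite sets and can diverge for continuous data on an interval. Cominetti and San Martín [4] proved convergence of the exponential penalty path in linear programming. For finitely many semialgebraic scenarios, convergence follows from Wilkie's o-minimality theorem [5], by the argument used for central paths in [6].

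For a continuum of scenarios, this argument needs o-minimality of the integrals. O-minimality is known for subanalytic volumes [7], for Borel sums in a nonsingular direction [8] and for Pfaffian functions [9]. These results do not cover general Laplace integrals, whose singularities may lie on the line of integration or be asymptotically tangent to it. The question has also been raised in physics [10] and, to our knowledge, has remained open.

We prove that Laplace integrals with bounded semialgebraic data are o-minimal (Theorem 5.1). We then deduce convergence of entropic smoothing (Theorem 6.1) and of the Pólya algorithm (Theorem 6.2) under the semialgebraic hypotheses stated there. No nondegeneracy or constraint qualification is required.

The proof builds on Écalle's median summation [11], multisummability [12], monomialization in quasianalytic classes [13], Wilkie's counting of valuations [5] and Lion's finiteness criterion [14]. Stokes phenomena were used to obtain o-minimality in a different setting in [15]. The step that joins these tools is Lemma 3.2. It compares expansions from the two sides of the real axis to exclude oscillation beyond all orders.

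Section 2 gives the model and the results that we quote. Section 3 constructs a quasianalytic class, and Section 4 expresses Laplace integrals through it. Section 5 proves o-minimality. Section 6 derives the convergence theorems, and Section 7 concludes.

## 2 Preliminaries

Consider the robust program
$$(RP)\qquad \min_{x\in F}\ \max_{u\in\mathcal U}f(x,u),$$
where $F\subset\mathbb R^n$ is the robust feasible set. Its solution set is denoted by $S$.

**Assumption 2.1.** *The sets $F$ and $\mathcal U\subset\mathbb R^m$ are nonempty, compact and semialgebraic, and $\mathcal U$ is the closure of its interior. The objective is a finite sum $f(x,u)=\sum_j a_j(x)\phi_j(u)$ with continuous semialgebraic $a_j,\phi_j$.*

Every polynomial objective has this form. We put
$$Z_p(x)=\int_{\mathcal U}e^{pf(x,u)}du,\qquad S_p=\operatorname*{argmin}_{x\in F}Z_p(x).$$

**Definition 2.1. (Laplace integrals)** *A Laplace integral is a function on $\mathbb R^n$ of the form*
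$$L(x)=\int_U\psi(u)\,e^{-\phi_0(u)-\langle x,\phi(u)\rangle}du,$$
*where the set $U$ and the maps $\psi,\phi_0,\phi$ are bounded and semialgebraic.*

For o-minimal structures on the real field, see [16]. Definable sets are closed under first-order definitions and admit definable selections. Definable functions of one variable are piecewise monotone with finitely many pieces.

**Proposition 2.1. (Lion [14])** *Let $\mathcal F_n$, $n\geq1$, be algebras of real analytic functions on $\mathbb R^n$ containing the affine functions. Suppose that they are closed under partial derivatives, composition with affine maps, and reciprocals of nowhere vanishing members. If every map in $(\mathcal F_n)^n$ has finitely many nonsingular zeros, then all these functions are definable in one o-minimal structure.*

**Proposition 2.2. (Continuation of volumes [17, 18])** *Let $(Y_y)_{y\in\mathbb R^k}$ be a semialgebraic family of bounded sets. There is a nonzero real polynomial $\Delta$ such that $\operatorname{vol}Y_y$ is analytic where $\Delta\ne0$, and each of its germs has the following properties on $\mathbb C^k\setminus\{\Delta=0\}$.*

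1. *It continues along every path, and its branches at a point span a finite-dimensional space.*
2. *The monodromy around any meromorphically parametrized punctured disc has roots of unity as eigenvalues.*
3. *Along a globally subanalytic family of paths from a fixed point, its value at the endpoint $y$ is bounded by a constant times a power of $1+|y|+1/|\Delta(y)|$.*

These are the regularity and monodromy theorems for the Gauss–Manin connection. They apply because the volume is a period relative to an algebraic hypersurface containing $\partial Y_y$. Moderate growth is usually stated on the simplices of a finite semialgebraic triangulation. This gives item 3, since the paths of such a family change simplex a bounded number of times.

**Definition 2.2. (Lateral multisums)** *For $\theta\in\mathbb R$, let $I_0$ be the circle of directions and $I_k=[\theta-\frac{\pi}{2k},\theta+\frac{\pi}{2k}]$ for $k\ge1$. Let $g(\tau,v)$ be defined for small $\tau>0$ and small complex vectors $v$. We write $g\in\mathcal M^+$ if there is $K\geq1$ such that the following holds for all small $\theta>0$.*

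- *For $0\le k\le K$, finitely many open sectors covering $I_k$ carry bounded holomorphic functions of $(\tau,v)$, called pieces of level $k$.*
- *The pieces of level $K$ patch together to a continuation of $g$.*
- *A piece of level $k<K$ differs on overlaps from each piece of level at least $k$ by $O(\exp(-c|\tau|^{-k-1}))$ for some $c>0$, uniformly in $v$.*

*The class $\mathcal M^-$ is defined in the same way with $\theta<0$.*

**Proposition 2.3. (Ramis–Sibuya, Malgrange–Ramis [12])** *All pieces of $g\in\mathcal M^\pm$ have the same asymptotic series $\hat g=\sum_j g_j(v)\tau^j$, uniformly for small $v$. If $\hat g=0$, then $g=0$.*

By operating on pieces, one sees that each of $\mathcal M^\pm$ is an algebra containing the holomorphic germs. It is closed under differentiation in $v$, substitution for $v$ of members vanishing at the origin, and implicit functions in $v$. It is also closed under division by a variable that divides $\hat g$.

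## 3 A Quasianalytic Class of Germs

### Germs along curves

An *exponential* is an expression
$$E(\lambda,\tau)=\lambda^j\tau^\alpha(\log\tau)^k e^{-P(1/\tau)},\qquad j,k\in\mathbb N,\ \alpha\in\mathbb Q.$$
Here $P$ is a complex polynomial with $P(0)=0$ and positive real leading coefficient. We call $E$ *real*, *upper* or *lower* according as $\operatorname{Im}P(1/\tau)$ is zero, tends to $+\infty$ or tends to $-\infty$ as $\tau\downarrow0$.

Let $g(\tau,v,e)=\sum_\nu g_\nu(\tau,v)e^\nu$ belong to $\mathcal M^\pm$, and let $E$ be a finite list of exponentials with exponents $P=(P_i)$. The *expansion* of $g(\tau,v,E)$ is obtained by replacing $g_\nu$ by $\hat g_\nu$ and collecting terms with the same exponent $\nu\cdot P$.

By Dickson's lemma, the polynomials $\operatorname{Re}\nu\cdot P$ are well ordered by growth at infinity, and each occurs for finitely many $\nu$. Thus the expansion is well defined and its coefficients are polynomials in $\lambda$. Its *non-oscillating part* consists of the terms with real exponent, including exponent zero.

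**Lemma 3.1. (Leading terms)** *Fix $\lambda$ and put $h(\tau)=g(\tau,0,E(\lambda,\tau))$. If the expansion of $h$ is zero, then $h=0$ for small $\tau$. Otherwise its largest terms give*
$$h=\tau^\beta(\log\tau)^k e^{-R(1/\tau)}\Big(\sum_j c_je^{-iQ_j(1/\tau)}+o(1)\Big),\tag{1}$$
*where the finitely many $Q_j$ are distinct real polynomials without constant term. In this case $h$ is a nonzero germ, and it determines these terms.*

*Proof.* The coefficient of a given exponential factor is a finite sum of terms $\tau^\alpha(\log\tau)^kg_\nu$. Group them by $k$ and by $\alpha$ modulo $1$. Proposition 2.3 shows that the coefficient vanishes whenever its formal counterpart does. The first assertion follows by absolute convergence.

Otherwise, let $R$ be the least real part of a surviving exponent. The indices with $\operatorname{Re}\nu\cdot P>R$ lie above finitely many minimal ones, so they contribute $O(\tau^Ne^{-R})$ for every $N$. This proves (1). The mean of $|\sum c_je^{-iQ_j(y)}|^2$ over $[1,Y]$ tends to $\sum|c_j|^2$. Hence such a sum tends to zero only if all its coefficients vanish, which gives the last assertion. □

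**Definition 3.1. (Stokes pairs)** *A Stokes pair consists of $g^+\in\mathcal M^+$, $g^-\in\mathcal M^-$ and a list $E$ such that:*

- *(S1) $g^+$ involves only upper exponentials and real exponentials divisible by $\lambda$, while $g^-$ involves only lower and real ones;*
- *(S2) for each real $\lambda$, $g^+(\tau,v,E(\lambda+1,\tau))=g^-(\tau,v,E(\lambda,\tau))$ for small $\tau>0$ and $v$;*
- *(S3) the expansions of $g^\pm(\tau,v,E(\lambda,\tau))$ have the same non-oscillating part.*

*The value of the pair is $g^+(\tau,v,E(\frac12,\tau))$. The set of all values is denoted by $\mathcal K$.*

**Lemma 3.2. (Closure and quasianalyticity)** *The set $\mathcal K$ is an algebra containing the holomorphic germs, and the following hold.*

- *(a) It is closed under substitution for $v$ of members vanishing at the origin.*
- *(b) If $h\in\mathcal K$ and $h=O(\tau)$ for real $v$, then $h/\tau\in\mathcal K$.*
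- *(c) If $h(\tau,v,y)\in\mathcal K$, $h(0)=0$ and $\partial_yh(0)\ne0$, then the small solution $y$ of $h=0$ belongs to $\mathcal K$.*
- *(d) If $h\in\mathcal K$ and $h(\tau,0)=O(\tau^N)$ for every $N$, then $h(\tau,0)=0$ for small $\tau$.*

*Proof.* We may merge the lists of the pairs involved. Condition (S3) says that $\hat g^+\equiv\hat g^-$ modulo the ideal of series in $\mathbb C[[\tau,v,e]]$ with zero non-oscillating part. Membership in this ideal is tested coefficientwise in $v$. By Noetherianity, it is generated by series free of $v$, so congruences survive substitution for $v$. Therefore sums, products and substitutions, performed separately for the two signs, preserve (S1)–(S3). This proves (a).

For (b), write $g^\pm=g^\pm(\tau,v,0)+\sum_ie_ig_i^\pm$. The first term is divisible by $\tau$ for both signs, by the hypothesis and (S3). For the other terms, add the exponentials $E_i/\tau$ to the list.

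For (c), solve $g^\pm=0$ for $y^\pm\in\mathcal M^\pm$. Condition (S1) is clear, and (S2) follows from uniqueness of the small solution. Also,
$$0=\hat g^+(\hat y^+)-\hat g^-(\hat y^-)\equiv\text{unit}\cdot(\hat y^+-\hat y^-),$$
which gives (S3).

For (d), put $v=0$ and let $\Theta(\lambda)$ be the common non-oscillating part. Consider
$$h_\lambda=g^+(\tau,0,E(\lambda,\tau))=g^-(\tau,0,E(\lambda-1,\tau)).$$
If $h_\lambda=0$, both expansions vanish by Lemma 3.1. If $h_\lambda\ne0$, they have the same leading terms. By (S1), the exponents of these terms have imaginary parts that are eventually both nonnegative and nonpositive, so they are real. Consequently,
$$\Theta(\lambda)=0\iff h_\lambda=0\iff\Theta(\lambda-1)=0.$$
By (S1), $\Theta(0)=\hat g^+(\tau,0,0)$, and this is zero by hypothesis. Thus $\Theta$ vanishes at every integer. Its coefficients are polynomials in $\lambda$, so $\Theta(\frac12)=0$ and $h_{1/2}=0$. □

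### Germs in several variables

Write $z=(t,w)\in[0,\varepsilon)^r\times(-\varepsilon,\varepsilon)^q$. A *face* is a set on which prescribed $t_i$ vanish and the others are positive. A *test family* has the form
$$t_i=\kappa_i\tau^{\nu_i},\qquad w=\omega(\tau)+\tau^Nv,\tag{2}$$
where $\kappa_i\ge0$, the integers $\nu_i,N$ are positive, and $\omega$ is a real polynomial map with $\omega(0)=0$.

**Definition 3.2.** *The class $\mathcal C$ consists of the real $C^\infty$ germs at $z=0$ each of whose partial derivatives $G$, of any order $\geq0$, has two properties. First, $G$ is real analytic on each face. Second, for all $\kappa,\nu$ there is $N$ such that, for every $\omega$, the restriction of $G$ to (2) agrees for real $v$ with a member of $\mathcal K$.*

Any larger $N$ then works too. We write $\hat G$ for the Taylor series at $0$.

**Lemma 3.3.** *The class $\mathcal C$ contains the real analytic germs and is closed under sums, products and derivatives. Moreover:*

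- *(a) it is closed under substituting nonconstant monomials in new $t$-variables for the $t_i$, and members of $\mathcal C$ vanishing at $0$ for the $w_j$;*
- *(b) it is closed under implicit functions in a variable $w_j$;*
- *(c) if $G\in\mathcal C$ and $\hat G=0$, then $G=0$; if $t_i$ divides $\hat G$, then $G/t_i\in\mathcal C$.*

*Proof.* The first sentence is immediate. In (a) and (b), smoothness and analyticity on faces are standard, and the chain rule reduces the test condition for derivatives to that for the function itself.

(a) Monomial substitutions preserve the curves $t(\tau)$. Let $N$ work for the outer function. On a test family with a sufficiently large exponent, each inner function equals $\omega_1(\tau)+\tau^Ny(\tau,v)$, with $\omega_1$ polynomial and $y=O(\tau)$. Lemma 3.2(b) gives $y\in\mathcal K$, and Lemma 3.2(a) applies.

(b) Suppose $G(t,w',\varphi(t,w'))=0$, with $\varphi(0)=0$ and $\partial_{w_q}G(0)\neq0$. Let $N$ work for $G$, and let $\omega_q$ be the Taylor polynomial of order $N$ of $\varphi(t(\tau),\omega'(\tau))$. Apply Lemma 3.2(b) and (c) to
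$$\tau^{-N}G\big(t(\tau),\ \omega'+\tau^{N+1}v',\ \omega_q+\tau^Ny\big).$$

(c) If $\hat G=0$, Lemma 3.2(d) shows that $G$ vanishes near $0$ on every ray in the face $t>0$. Analyticity gives $G=0$. If $t_i$ divides $\hat G$, the same argument gives $G|_{t_i=0}=0$, so $G/t_i$ is smooth. Where $t_i=0$, its derivatives are constant multiples of derivatives of $G$. Elsewhere they are bounded combinations of derivatives of $G$ divided by powers of $t_i$, and Lemma 3.2(b) applies. □

### Charts at a nonstandard point

Let ${}^*\mathbb R$ be a nonprincipal ultrapower of $\mathbb R$ over $\mathbb N$. A point $z^*=(t^*,w^*)$ is *admissible* if it is infinitesimal, $t^*>0$, and $(t^*)^\gamma$ is infinite or infinitesimal for every nonzero $\gamma\in\mathbb Z^r$. Germs can be evaluated at such points.

A *refinement* is a finite sequence of the following substitutions, each carrying a new admissible point to the old one:

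- (R1) the $t_i$ become monomials, with a nonsingular matrix of nonnegative integer exponents;
- (R2) $w_j=\varphi(t,w_1,\dots,w_{j-1})+t^\gamma\tilde w_j$, with $\varphi\in\mathcal C$, $\varphi(0)=0$ and $\gamma\in\mathbb N^r$;
- (R3) $w_j=0$ or $w_j=\pm t_{r+1}$.

Refinements are immersions where $t>0$. An element of $\mathcal C[1/t]$ is *normal* if it is $0$ or $t^\gamma G$, with $\gamma\in\mathbb Z^r$, $G\in\mathcal C$ and $G(0)\ne0$. Refinements preserve normality.

**Proposition 3.1. (Monomialization)** *Given an admissible point, finitely many elements of $\mathcal C[1/t]$ can be made normal by a refinement, so that their exponents and $0$ are totally ordered componentwise. The same holds with real analytic germs in place of $\mathcal C$.*

*Proof.* Finitely many positive elements of a totally ordered group $\mathbb Z^r$ are nonnegative integer combinations of some basis of positive elements [19]. Hence (R1) can order any finite set of exponents. It suffices to make one $G\in\mathcal C$ normal, and we use induction on $q$.

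For $q=0$, order finitely many generators of the ideal generated by the monomials of $\hat G$. Then apply Lemma 3.3(c).

For $q>0$, write $\hat G=\sum\hat G_j(t,w')w_q^j$ with $G_j\in\mathcal C$. Finitely many $\hat G_j$ generate the ideal of all of them. Make these $G_j$ normal, with ordered exponents. By Lemma 3.3(c), either $G=0$, or $G$ is a monomial in $t$ times some $H$ for which $H(0,0,w_q)$ has finite order $d$.

We now use induction on $d$, the case $d=0$ being finished. Translate $w_q$ by the implicit solution of $\partial_{w_q}^{d-1}H=0$. The coefficient $H_{d-1}$ of $w_q^{d-1}$ is then zero. Make $H_0,\dots,H_{d-2}$ normal. If (R3) applies to $w_q$, the induction on $q$ finishes the proof.

Otherwise, after (R1), $w_q^*/(t^*)^\beta$ is finite and not infinitesimal for some $\beta$, and each nonzero $H_j$, $j<d$, has exponent $(d-j)\beta_j$. Here $\beta$ and the $\beta_j$ lie in $\mathbb N^r\setminus\{0\}$ and are totally ordered. Let $\gamma$ be the least of them, and let $\kappa$ be the standard part of $w_q^*/(t^*)^\gamma$. Substituting $w_q=t^\gamma(\kappa+\tilde w)$ gives $H=t^{d\gamma}\tilde H$, where
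$$\tilde H(0,0,\tilde w)=c_d(\kappa+\tilde w)^d+\sum_{j\le d-2,\ \beta_j=\gamma}c_j(\kappa+\tilde w)^j$$
and the displayed coefficients are nonzero. If the sum is empty, then $\kappa\ne0$ and $\tilde H(0)\neq0$. If not, this polynomial in $\kappa+\tilde w$ has no term of degree $d-1$ and is not a monomial, so it has no root of multiplicity $d$. In both cases the order drops. □

A *chart* for $y^*\in{}^*\mathbb R^n$ is a map $Y$ with components in $\mathcal C[1/t]$, immersive where $t>0$, together with an admissible point satisfying $Y(z^*)=y^*$. Any further coordinate can be added to a chart: write it as a real number plus a new $w$, or as $1/w$, and refine. In particular, every point has a chart built from analytic germs. Also, *an element of $\mathcal C[1/t]$ that vanishes at $z^*$ vanishes identically after a refinement.*

## 4 Local Structure of Laplace Integrals

**Proposition 4.1.** *Given finitely many Laplace integrals and $x^*\in{}^*\mathbb R^n\setminus\mathbb R^n$, there is a chart $X$ for $x^*$ in which each of them is a finite sum of terms*
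$$e^{-c(z)}\,t^\alpha(\log t)^k\,G(z),\qquad c\in\mathcal C[1/t],\quad\alpha\in\mathbb Q^r,\quad k\in\mathbb N^r,\quad G\in\mathcal C.\tag{3}$$

*Proof.* We treat one integral $L$. For several, multiply the polynomials $\Delta$ below. Neighbourhoods of $z=0$ are shrunk as needed.

**Step 1: the chart.** Let $b^*$ be a maximal set of coordinates of $x^*$ that is algebraically independent over $\mathbb R$. Then $x^*=\chi(b^*)$ for an analytic semialgebraic map $\chi$ on an open semialgebraic set $A$ with $b^*\in{}^*A$. Put $h(b,u)=\phi_0(u)+\langle\chi(b),\phi(u)\rangle$. Then
$$L(\chi(b))=\frac1{2\pi i}\oint e^{-s}W(b,s)\,ds,\qquad W(b,s)=\int_U\frac{\psi(u)\,du}{s-h(b,u)},\tag{4}$$
where the contour surrounds the range of $h(b,\cdot)$.

For real $s>1+\sup h(b,\cdot)$, the function $W$ is a difference of two semialgebraic volumes. Proposition 2.2 supplies a polynomial $\Delta(b,s)$, which we may take divisible by $s$. After shrinking $A$, we have $\Delta=\Delta_0(b)\prod_j(s-s_j(b))$, where $\Delta_0\neq0$ and $s_j=\xi_j+i\eta_j$ with real analytic semialgebraic $\xi_j,\eta_j$.

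Take an analytic chart for $(x^*,\xi(b^*),\eta(b^*))$. Make normal the polynomials defining the graph of $(\chi,\xi,\eta)$ over $A$. They then have constant signs, so the chart maps into this graph, and its $x$-component $X$ is an immersion. Also make $\Delta_0$ and all $\xi_j-\xi_l$, $\eta_j-\eta_l$ normal, with ordered exponents. Since $0$ is a root, this includes each $\xi_j$ and $\eta_j$.

Extend these functions to complex $z$. The branches of $W$ continue along all paths with $t_1\cdots t_r\ne0$ and $s\ne s_j(z)$. Call the functions $s_j$ and $\xi_j$ *centres*. A difference of centres is either holomorphic at $0$, or of the form $t^{-\gamma}a(z)$ with $0\ne\gamma\in\mathbb N^r$ and $a(0)\ne0$. In the second case it is *unbounded*, with *direction* $\arg a(0)$.

Fix $\theta_0\in(0,\pi/4)$ such that no direction has absolute value in $(0,2\theta_0]$. Fix $\rho$ exceeding by more than $1$ the modulus at $0$ of every bounded difference.

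**Step 2: kernels.** Let $\Lambda$ be the ring generated by the holomorphic germs in $z$, the rational powers of the $t_i$, and the $\log t_i$. Fix a centre $c$, put $\sigma=s-c$ and $\sigma_j=s_j-c$, and choose $\sigma_0\in\mathbb C$ different from all $\sigma_j(0)$. A *kernel* is a $\Lambda$-linear combination $V(z,\sigma)$ of branches of $W$ that extends holomorphically to $(0,\sigma_0)$.

Every branch near $\sigma=\sigma_0$ is a $\Lambda$-linear combination of kernels. Indeed, the monodromies around $t_j=0$ are $\exp(2\pi iR_j)$, where the $R_j$ commute and have rational eigenvalues. Multiplying a basis of branches by $\prod t_j^{-R_j}$ gives single-valued functions of moderate growth. These are meromorphic, and a monomial clears their poles.

We need the following estimate. Let $z$ be small and complex, possibly with some $t_i=0$. Let $\Gamma$ be a polygonal path from $\sigma_0$ with a bounded number of edges, contained in $|\sigma|\le R$, $R\geq1$, and at distance at least a fixed $\delta>0$ from all $\sigma_j(z)$. Then a kernel $V$ continues along $\Gamma$, and there
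$$|\partial_z^\beta V|\le C_\beta R^{K_\beta}.\tag{5}$$

To prove this, note that either $\sigma_j$ or $1/\sigma_j$ is holomorphic at $0$. So $\Gamma$ stays at distance $\delta/2$ from the singularities on a polydisc about $z$ whose radius $\epsilon$ is a constant times $R^{-2}$. Within it, choose a torus centred at $z$ with radii at least $\epsilon/4$ on which all $|t_i|\ge\epsilon/4$. On this torus, Proposition 2.2 bounds the continuation of $V$ along $\Gamma$ by a constant times a power of $R$. The Cauchy integral over the torus equals $V$ near $\sigma_0$. It therefore gives the continuation at $z$, and Cauchy's estimates give (5).

**Step 3: ray integrals.** If the ray $\sigma_0+e^{\pm i\theta_0}\mathbb R_+$ misses the finite values $\sigma_j(0)$, put
$$J^\pm(z)=\int_{\sigma_0+e^{\pm i\theta_0}\mathbb R_+}e^{-\sigma}V(z,\sigma)\,d\sigma.$$
By (5) and the choice of $\theta_0$, this function is smooth for real $z$ with $t\ge0$. Its derivatives may be taken under the integral sign and are analytic on faces. We claim that each derivative restricts to a member of $\mathcal M^\pm$ on every test family.

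We treat the plus sign. On the family (2), with $\tau,v$ complex, each $\sigma_j$ is bounded, identically infinite, or equal to $\mu_j\tau^{-k_j}(1+o(1))$. In the last case $1\le k_j\le K$ for some $K$, and $\arg\mu_j\notin(0,2\theta_0]$.

Fix $0<\theta<\theta_0/K$, $0\le k\le K$ and $\varphi\in I_k$. For $1\le l\le k$ we have $|l\varphi-l\theta|\le\pi/2$. So we can choose $\beta_l\in(0,2\theta_0)$ with $|\beta_l-l\varphi|<\pi/2$. For $\tau$ in a thin sector about $\varphi$, integrate along the following polygon.

- Follow the original ray to modulus $|\tau|^{-1/2}$.
- For $l=1,\dots,k$, take a chord to the ray $\arg\sigma=\beta_l-l\varphi$. Follow that ray from modulus $|\tau|^{-l+1/2}$ to modulus $|\tau|^{-l-1/2}$.
- If $k=K$, continue to infinity. Otherwise go straight to $\epsilon e^{i(k+1)\varphi}\tau^{-k-1}$, with a small fixed $\epsilon>0$.

The polygon stays away from the singularities, and outside a fixed disc it lies in a closed subsector of the right half-plane. By (5), the integral is bounded. It is holomorphic in $(\tau,v)$, because intermediate vertices can be frozen locally.

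Two polygons of levels at least $k$ have no singularity between them up to a small multiple of $|\tau|^{-k-1}$, since all $\beta_l$ lie in $(0,2\theta_0)$. Cauchy's theorem and (5) give the estimate required in Definition 2.2. At level $K$ the integrals agree and continue the ray integral. This proves the claim.

**Step 4: paths along the real axis.** Let $z$ be real with $t>0$. Group the roots into *clusters*, two roots being in the same cluster if their difference is bounded. For the clusters with bounded imaginary part, choose real centres $c_1<\dots<c_M$. The square
$$Q_l=\{s:|\operatorname{Re}s-c_l|\le\rho,\ |\operatorname{Im}s|\le\rho\}$$
contains the $l$-th of them. All other roots are far from the strip $|\operatorname{Im}s|\le\rho$.

For $l<M$, let $\gamma_l^\pm$ run from $c_l+\rho$ along the real axis to $Q_{l+1}$, and then along the upper or lower half of $\partial Q_{l+1}$ to $c_{l+1}+\rho$. Let $\mathcal N_l$ be the $\Lambda$-module generated by the branches at $c_l+\rho$. Continuation along $\gamma_l^\pm$ gives maps $A^\pm:\mathcal N_l\to\mathcal N_{l+1}$. By Step 2,
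$$B(V):=\int_{\gamma_l^-}e^{-s}V\,ds-\int_{\gamma_l^+}e^{-s}V\,ds\ \in\ e^{-c_{l+1}}\Lambda.$$

Form the module $\mathcal H=\bigoplus_l(\mathcal N_l\oplus e^{-c_l}\Lambda)$. For $V\in\mathcal N_l$, let $I^\pm V$ be the integral of $e^{-s}V$ along $\gamma_l^\pm,\dots,\gamma_{M-1}^\pm$ and then along the real axis to $+\infty$. On $e^{-c_l}\Lambda$, let $I^\pm$ be the identity.

Define a $\Lambda$-linear map $T$ on $\mathcal H$ as the identity on $\mathcal N_M$ and on each $e^{-c_l}\Lambda$, and recursively by
$$TV=V+B(V)+TA^-V-A^+V\qquad(V\in\mathcal N_l,\ l<M).$$
Descending induction on $l$ gives $I^+T=I^-$.

Complex conjugation acts on $\mathcal H$, because $W$ is real, and it exchanges the two signs. The conjugate of $T$ therefore satisfies $\bar TV=V-B(V)+\bar TA^+V-A^-V$. A second descending induction gives $T\bar T=1$.

Since $T-1$ is nilpotent, $T^\lambda=\sum_k\binom\lambda k(T-1)^k$ is a polynomial in $\lambda$. The operator $I^+T^{1/2}$ commutes with conjugation, since its conjugate is $I^-T^{-1/2}=I^+T^{1/2}$.

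Within the strip, the contour in (4) can be deformed into $\partial Q_1$ and the paths $\gamma_l^\pm$. The integral along $\gamma_l^\pm$ is $I^\pm(V-A^\pm V)$, and the integral along $\partial Q_1$ lies in $e^{-c_1}\Lambda$. Hence
$$L\circ X\in I^+\mathcal H=I^+T^{1/2}\mathcal H.$$
The module $\mathcal H$ is generated by the $e^{-c_l}$ and by kernels fixed under conjugation. For such a kernel $V\in\mathcal N_l$, put
$$\Phi_\lambda=e^{c_l}I^+T^\lambda V.$$
The function $\Phi_{1/2}$ is real. It remains to show that $\Phi_{1/2}\in\mathcal C$, since taking real parts then gives (3).

**Step 5: smoothness.** The recursion gives $T^\lambda V=V+\sum_ip_i(\lambda)V_i$, with polynomials $p_i$ vanishing at $0$. Each $V_i$ lies in a summand of index greater than $l$. It is an iterated continuation of $V$ by the maps $A^\pm$, or the image under $B$ of $V$ or of such a continuation.

Thus $\Phi_\lambda$ is a finite combination of integrals of $e^{-\sigma}V(z,\sigma)$, $\sigma=s-c_l$, over parts of paths made of successive $\gamma^\pm$ and the final real ray. On these paths, $\operatorname{Re}\sigma$ is nondecreasing and $\operatorname{Im}\sigma$ is bounded. Each derivative of a moving endpoint is bounded by a power of that endpoint's modulus. Estimate (5) now shows that all derivatives of $\Phi_\lambda$ are bounded for $t>0$. So $\Phi_\lambda$ extends smoothly to $t\ge0$.

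**Step 6: the Stokes pair.** For any kernel in $\mathcal N_l$, rotate the path defining $I^\pm$ to the ray of angle $\pm\theta_0$. The roots crossed are those for which $s_j-c_l$ has direction $0$ and $\pm\eta_j\to+\infty$.

Enclose each crossed cluster in a half-strip of fixed width parallel to the ray. By the choice of $\theta_0$, these half-strips are disjoint and contain no other roots. Their complement in the swept region is simply connected. Each boundary consists of a bounded piece and two rays. Cauchy's theorem and Step 2 give
$$e^{c_l}I^\pm V=J^\pm+\sum_je^{-\zeta_j}a_jJ_j^\pm.\tag{6}$$
Here $a_j\in\Lambda$, each $J_j^\pm$ is a ray integral or $1$, and each $\zeta_j$ is a difference of centres with direction $0$ and $\pm\operatorname{Im}\zeta_j\to+\infty$. The first terms $J^+$ and $J^-$ have the same Taylor series, since no singularity lies between their rays at $z=0$.

Decompose the $V_i$ into kernels and multiples of the $e^{-c_j}$, and apply (6). Since $\Phi_{\lambda+1}=e^{c_l}I^-T^\lambda V$, we obtain, after reindexing,
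$$\begin{aligned}\Phi_\lambda&=J^++\sum_ip_i(\lambda)e^{-\zeta_i}a_iJ_i^++\Psi_\lambda^+,\\ \Phi_{\lambda+1}&=J^-+\sum_ip_i(\lambda)e^{-\zeta_i}a_iJ_i^-+\Psi_\lambda^-.\end{aligned}\tag{7}$$
In the displayed sums, $\zeta_i$ is real, positive and unbounded, $p_i(0)=0$, and $J_i^\pm$ have the same Taylor series. The remainder $\Psi_\lambda^\pm$ is a sum of terms of the kind summed in (6), multiplied by polynomials in $\lambda$.

Differentiation preserves the form (7), if we allow derivatives of ray integrals. So does restriction to $t_1=0$, with the other $t_i$ positive. Indeed, terms whose exponent has a pole in $t_1$ are flat in $t_1$. The other terms have asymptotic expansions in $t_1^\alpha(\log t_1)^k$. The left sides are smooth, so their boundary values are the coefficients of $t_1^0(\log t_1)^0$. These are extracted by the same operations in both lines. Repeating this shows that every derivative has the form (7) on every face, and is analytic there.

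Finally, restrict to a test family (2), with $N$ larger than all pole orders of the exponents along it. Each remaining $\zeta$ becomes $P(1/\tau)$ plus a holomorphic germ in $(\tau,v)$. By Step 3, the two lines of (7) define $g^\pm\in\mathcal M^\pm$. The description of the exponents gives (S1), the equalities (7) give (S2), and the agreement of Taylor series gives (S3). Hence $\Phi_{1/2}\in\mathcal C$. □

## 5 O-minimality of Laplace Integrals

**Theorem 5.1. (O-minimality)** *There is an o-minimal expansion of the real field in which all Laplace integrals of Definition 2.1 are definable.*

*Proof.* Laplace integrals are analytic and are closed under derivatives and affine substitutions. Consider the quotients of polynomials in $x$ and Laplace integrals, with nowhere vanishing denominators. By Proposition 2.1, it suffices to prove that a system $G_1=\dots=G_n=0$ of such polynomials has finitely many nonsingular solutions in $\mathbb R^n$.

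Suppose not. A sequence of distinct solutions gives a nonsingular solution $x^*\in{}^*\mathbb R^n\setminus\mathbb R^n$. Take the chart $X$ of Proposition 4.1, and let $d$ be a common denominator of the exponents $\alpha$ in (3).

Introduce variables $\ell_i$ standing for $\log t_i$. List the functions $-c(z)$ and $\ell_i/d$ as $y_1,\dots,y_M$, and introduce variables $E_j$ standing for $e^{y_j}$. Let $\Gamma$ be the graph over $z$ on which these interpretations hold, and let $(z^*,\ell^*,E^*)$ be its point over $z^*$. By (3), $G_i\circ X$ is the restriction to $\Gamma$ of a polynomial $\tilde G_i$ in $\ell,E,E^{-1}$ with coefficients in $\mathcal C[1/t]$.

Let $\mathcal L=\{\nu\in\mathbb Z^M:\nu\cdot y^*\text{ is finite}\}$, and put $k=M-\operatorname{rank}\mathcal L$. Add the coordinates $\ell,E$ to the chart. Refine so that the $E_j$ are normal and $\nu\cdot y\in\mathcal C$ for $\nu$ in a basis of $\mathcal L$. After a further refinement, the following equalities, which hold at our point, hold identically:
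$$\tilde G_i=0,\qquad E_j^d=t_i\ \text{ if }y_j=\ell_i/d,\qquad E^\nu=\exp(\nu\cdot y)\ \text{ for }\nu\in\mathcal L.\tag{8}$$
Here $t_i$ denotes the original coordinate.

We claim that the chart can be refined to have dimension at least $k+1$. For $k=0$ this holds because $x^*$ is not real. Let $k>0$. Modulo finite non-infinitesimal factors, the $E_j^*$ generate a multiplicative group of rank $k$. The integer combinations of the $y_j^*$ have finitely many orders of magnitude. Choose an infinite one, $\eta$, of least order.

Suppose a nonzero power $\eta^a$ equalled some $(E^*)^\nu$ up to a finite non-infinitesimal factor. Then $\nu\cdot y^*-a\log|\eta|$ would be finite. So $\nu\cdot y^*$ would be infinite and of smaller order than $\eta$, which is impossible. Thus $\eta$ and the $E_j^*$ generate a group of rank $k+1$. Once the combination defining $\eta$ is also normal, this group lies in the group generated by the new $t$-coordinates. The claim follows.

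By the last identities in (8), the forms $dE_j/E_j-dy_j$ span a space of dimension at most $k$ on the chart. Hence some nonzero tangent vector at our point annihilates all of them. The middle identities show that it also annihilates every $d\ell_i-dt_i/t_i$.

The chart is an immersion, so the image of this vector is a nonzero tangent vector to $\Gamma$. Its $z$-component $\dot z$ is therefore nonzero, and so is $dX(\dot z)$. The first identities in (8) give $dG_i(dX(\dot z))=0$ for all $i$. This contradicts nonsingularity at $x^*$. □

The exponential function is itself a Laplace integral, so it is definable in this structure.

## 6 Selection of Robust Solutions

**Theorem 6.1. (Convergence of entropic smoothing)** *Let Assumption 2.1 hold. As $p\to\infty$, the sets $S_p$ converge in the Hausdorff metric to a nonempty subset of $S$.*

*Suppose in addition that $F$ and each $f(\cdot,u)$ are convex, and that distinct $x\in F$ give distinct functions $f(x,\cdot)$. Then $S_p=\{x_p\}$, each coordinate of $x_p$ is eventually monotone, and $x_p\to a\in S$. The probability measures $\mu_p=Z_p(x_p)^{-1}e^{pf(x_p,u)}du$ converge weakly to a measure $\mu$, and*
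$$S=\Big\{x\in F:\ \operatorname{supp}\mu\subseteq\operatorname*{argmax}_{\mathcal U}f(x,\cdot),\ \ \int f(x,u)\,d\mu=\int f(a,u)\,d\mu\Big\}.\tag{9}$$

*Proof.* By Theorem 5.1, $Z_p(x)$ is definable in $(p,x)$. For each $y\in F$, the function $p\mapsto\operatorname{dist}(y,S_p)$ is therefore definable and bounded, so it converges. These functions are $1$-Lipschitz in $y$, so the convergence is uniform on $F$. This gives Hausdorff convergence. Since $\mathcal U$ is the closure of its interior, $p^{-1}\log Z_p$ tends uniformly to $\max_uf(\cdot,u)$. Hence the limit set lies in $S$.

Under the additional hypotheses, strict convexity of the exponential makes $Z_p$ strictly convex. The path $x_p$ and all moments of $\mu_p$ are definable and bounded. They are thus eventually monotone and convergent.

Let $v^*$ be the optimal value of $(RP)$. As $f(x_p,\cdot)\to f(a,\cdot)$ uniformly, $\mu$ is supported where $f(a,\cdot)=v^*$. For $y\in F$ and $0<\epsilon<1$, optimality and convexity give
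$$1\le\int e^{p\epsilon(f(y,u)-f(x_p,u))}d\mu_p.$$
Differentiating at $\epsilon=0$ and letting $p\to\infty$ yields $\int f(y,u)\,d\mu\ge v^*$. If $y\in S$, then also $f(y,\cdot)\le v^*$, so $f(y,\cdot)=v^*$ on $\operatorname{supp}\mu$. This proves one inclusion in (9). Conversely, the conditions in (9) force $\max_uf(x,u)=v^*$. □

**Remark 6.1.** If, in the convex case, $\mathcal U$ is convex and each $f(x,\cdot)$ is concave, let $u^a$ be the mean of $\mu$. Jensen's inequality shows that $(a,u^a)$ is a saddle point. Smoothing then selects a solution and a worst-case scenario of the kind that the characterizations in [1] take as given.

**Example 6.1.** Let $F=[-\frac12,\frac12]$, $\mathcal U=[0,1]^3$ and $f=-(1+x)(u_1+u_2)-(1-x)u_3$. Every feasible point is a robust solution. Since $p^3Z_p(x)\to(1+x)^{-2}(1-x)^{-1}$ uniformly, the selected solution is $a=\frac13$. Theorem 6.1 also covers programs in which the leading term of $Z_p$ does not determine the selection.

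**Theorem 6.2. (Convergence of the Pólya algorithm)** *Let $\mathcal U$ be as in Assumption 2.1, and let $g:\mathcal U\to\mathbb R$ be continuous and semialgebraic. Let $\mathcal Q$ be a nonempty closed convex semialgebraic set of polynomials of degree at most $d$, for example a linear subspace. Then the best $L^p(\mathcal U)$ approximation $q_p\in\mathcal Q$ of $g$ converges, as $p\to\infty$, to a best uniform approximation.*

*Proof.* We may assume $g\notin\mathcal Q$ and $p\geq2$. By Hölder's inequality, all $q_p$ lie in the intersection $\mathcal Q_0$ of $\mathcal Q$ with a fixed closed ball. For $q\in\mathcal Q_0$, put
$$M(q)=\max_{\mathcal U}|g-q|>0,\qquad r(q,u)=1-\frac{(g(u)-q(u))^2}{M(q)^2}\in[0,1].$$
The infimum over $q$ of the inradius of $\{u\in\mathcal U:r\le1/p\}$ is semialgebraic in $p$, and it is positive by compactness. So each of these sets contains a ball of radius $cp^{-K}$, for fixed $c,K>0$.

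Fix an integer $J>K(m+2d)$, and define
$$N_p(q)=\int_{\mathcal U}|g-q|^pdu=M^p\int_{\mathcal U}(1-r)^{p/2}du,\qquad \tilde N_p(q)=M^p\int_{\mathcal U}\exp\Big(-\frac p2\sum_{j=1}^J\frac{r^j}j\Big)du.$$
The last two integrands differ by at most $pr^{J+1}e^{-pr/2}$ if $r\le\frac12$, and by at most $e^{-p/4}$ otherwise. Hence
$$0\le\tilde N_p(q)-N_p(q)\le CM(q)^pp^{-J}.\tag{10}$$
The exponent in $\tilde N_p$ is a combination of finitely many functions $g(u)^iu^\alpha$, with coefficients semialgebraic in $(p,q)$. By Theorem 5.1, $\tilde N_p$ is definable. Choose its minimizers $\tilde q_p\in\mathcal Q_0$ definably. They converge as $p\to\infty$.

Convexity of $y\mapsto y^{p/2}$ gives, for real $a,b$,
$$|b|^p\ge|a|^p+p|a|^{p-2}a(b-a)+\tfrac p2|a|^{p-2}(b-a)^2.$$
Together with first-order optimality of $q_p$ and (10), this yields
$$\frac p2\int_{\mathcal U}|g-q_p|^{p-2}(\tilde q_p-q_p)^2du\le N_p(\tilde q_p)-N_p(q_p)\le CM(q_p)^pp^{-J}.$$
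On some ball of radius $cp^{-K}$ in $\mathcal U$, the weight $|g-q_p|^{p-2}$ is at least $\frac12M(q_p)^{p-2}$. On that ball, the squared $L^2$ norm of a polynomial of degree at most $d$ is at least a constant times $p^{-K(m+2d)}$ times its squared coefficient norm. Therefore
$$\|\tilde q_p-q_p\|^2\le C'p^{K(m+2d)-J}\to0,$$
and $q_p$ converges. Finally, $N_p^{1/p}\to M$ uniformly on compact sets, so the limit minimizes $M$ over $\mathcal Q$. □

## 7 Conclusions

We proved that Laplace integrals with bounded semialgebraic data are o-minimal jointly in all their parameters. Under Assumption 2.1, the minimizer sets of the entropic smoothing therefore converge. For convex programs with distinct cost profiles, smoothing selects one robust solution and a worst-case distribution that describes the whole robust solution set. The same theorem gives convergence of the Pólya algorithm for polynomial approximation of continuous semialgebraic functions in every dimension.

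The proof gives no effective rate of convergence and no general formula for the selected solution. It also uses the global continuation of semialgebraic volumes, so it does not cover arbitrary real analytic data. These questions are left open.
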